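# Exact Gradients Can Take Exponential Time in Probabilistic Neurosymbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of the weighted model count become easy to estimate once training concentrates the weights on a solution. We study how long this takes. We construct satisfiable CNF formulas of constant width on which gradient descent with exact gradients keeps the weighted model count below $\exp(-n^{1/2-o(1)})$ for $\exp(n^{1/2-o(1)})$ steps. This holds for every initialization in a prescribed bounded box and every schedule of step sizes up to one. In contrast, the same optimizer with the sampling estimator WeightME concentrates on a model of any satisfiable formula in polynomially many steps. The worst-case training time necessarily grows polynomially with the number of samples per gradient. Accuracy guarantees on the gradient therefore cannot ensure efficient training.

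## 1 Introduction

Probabilistic neurosymbolic methods learn by maximizing the probability that a logical formula holds, which is a weighted model count (WMC). Maene, Derkinderen and De Raedt (2024) showed that its gradient is hard to approximate in general, and gave two remedies. Sampling interpretations suffices once an implicant carries enough probability. Before that point, their estimator WeightME obtains accuracy guarantees by sampling models. This suggests paying for accurate gradients until training enters the tractable region. We ask whether accurate gradients lead there in polynomial time.

In Section 4, we show that they need not, even when they are exact. We work in the setting of the optimization experiment of Maene et al.: one CNF formula whose log-likelihood is optimized over all its weights. Our formulas have constant width, and their exact gradients are cheap. They steer every initialization exponentially close to a path that ends in a degenerate saddle point.

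In Section 5, we prove that WeightME reaches the tractable region in polynomially many steps on every satisfiable formula, even when the initial WMC is exponentially small. The two results apply to the same optimizer, step size and initialization. The exponential gap is thus caused by the sampling noise alone.

## 2 Weighted Model Counting

We identify interpretations of $n$ variables with vectors in $\{0,1\}^n$. A $k$-CNF is a conjunction of clauses with at most $k$ literals each. Logarithms are natural.

**Definition 2.1.** Given logits $\theta\in\mathbb R^n$, let $w_i=\sigma(\theta_i)=1/(1+e^{-\theta_i})$, and let $P_\theta$ be the product distribution with means $w_i$. The weighted model count of a formula $\phi$ is
$$\mathrm{WMC}(\phi)=\sum_{M\models\phi}P_\theta(M),$$
and its loss is $L(\phi)=-\log\mathrm{WMC}(\phi)$. A *weighted model sample* is a model drawn from $\nu_\theta(M)=P_\theta(M)/\mathrm{WMC}(\phi)$.

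For a block of variables, OR, AND and EVEN state that at least one, all, or an even number of them are true.

## 3 From ∇WMC to Training

Let $\ell(\theta)=\log \mathrm{WMC}(\phi)$ and $\mu=\mathbb E_{\nu_\theta}[M]$. Since $\ell=\log\sum_{M\models\phi}e^{\theta\cdot M}-\sum_i\log(1+e^{\theta_i})$, the gradient is
$$g=\nabla_\theta\ell=\mu-w.$$
By the chain rule, WeightME with $s$ samples estimates $g$ by $\bar M-w$, where $\bar M$ is the mean of $s$ independent weighted model samples.

**Definition 3.1.** A *run with error $\xi$* is a sequence of updates
$$\theta\leftarrow\theta+\eta\,(g(\theta)+\zeta),\qquad 0<\eta\le1,\quad\|\zeta\|_\infty\le\xi.$$
Both $\eta$ and $\zeta$ may be chosen adaptively at every step. The *time* of an iterate is the sum of the preceding step sizes.

Time is at most the number of steps, and all times below are times of iterates. We repeatedly use that logits saturate slowly.

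**Lemma 3.2.** Suppose a scalar follows updates $z\leftarrow z+\eta(u-\sigma(z)+\zeta)$ with $u\in[0,1]$, $0<\eta\le1$ and $|\zeta|\le\xi$. Then for $t\ge t'$ and either sign,
$$e^{\pm z(t)}\le e^{\xi(t-t')}\big(e^{\pm z(t')}+2(t-t')\big).$$

*Proof.* We have $e^{z+\eta(1-\sigma(z))}\le e^z(1+2\eta(1-\sigma(z)))\le e^z+2\eta$. Iterate this, and argue symmetrically for $-z$. ∎

## 4 The Intractability of Exact Training

**Theorem 4.1.** For every $B\ge1$ there are constants $k$ and $c>0$ with the following property. For every sufficiently large even $K$, there is a satisfiable $k$-CNF $\phi_K$ with $n=O(K^2\log^8K)$ variables and $O(nK)$ clauses such that every run with error $e^{-K}$ starting in $[-B,B]^n$ has
$$\mathrm{WMC}(\phi_K)\le e^{-cK}\qquad\text{at all times }t\le e^{cK}.$$
The exact gradient for $\phi_K$ can be computed with $O(nK)$ arithmetic operations.

*Proof.* The formula is defined in Section 4.2 and analyzed in Appendix A.1. ∎

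Here $K\ge n^{1/2-o(1)}$. The tractability theorem of Maene et al. assumes an implicant whose probability is at least a constant. No implicant is more probable than the formula, so this assumption fails for exponentially many steps.

### 4.1 Example of a Plateau

For EVEN on three variables, $\mathrm{WMC}=(1-y_1y_2y_3)/2$, where $y_i=\tanh(\theta_i/2)$. At $\theta=(z,z,z)$, each coordinate of the gradient equals $-h(z)$, with
$$h(z)=\frac{(1-y^2)y^2}{2(1-y^3)},\qquad y=\tanh(z/2).$$
For $z\ge0$,
$$y^2/3\le h(z)\le y^2/2\le z/4.\tag{1}$$
Three equal positive logits therefore approach zero without crossing it, and the WMC stays below $1/2$.

This example depends on a special initialization, but training can produce that initialization. Suppose the three variables are alternately required to be all true and all false. Their logits then stay bounded, and their differences shrink by a constant factor in each round. After $K$ rounds they agree up to $e^{-\Omega(K)}$. It remains to make one fixed formula impose these requirements in turn.

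### 4.2 Plateaus from Training

The models of $\phi_K$ fall into *modes* $0,\dots,K$, and $\nu_\theta$ will move through the modes in order. Two kinds of blocks drive this motion. *Fuel* has a loss in mode $j$ that is absent in mode $j+1$, so it favors moving on. A *timer* obstructs the move until it has been trained in mode $j$.

Training must not remove the loss of the fuel before it is used. We therefore keep the fuel on the plateau of Section 4.1. It comes in generations, and each generation drives the rounds that prepare the next.

**Modes.** Take variables $u_1,\dots,u_K$ and $o_0,\dots,o_K$, with constants $u_0=\text{true}$ and $u_{K+1}=\text{false}$. Impose $u_{j+1}\to u_j$ and $o_j\leftrightarrow(u_j\wedge\neg u_{j+1})$ for all $j$. This *selector* is a 3-CNF with one model for each mode. Consecutive models differ in three variables.

The other variables form disjoint blocks of constant size, each with one constraint per mode. To impose a constraint in mode $i$, write it in CNF and add $\neg o_i$ to each clause.

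**Generations.** Let $m,\Lambda,b_*,m_0$ be large constants, fixed in Appendix A.1. Starting from $K$, iterate $b\mapsto2\lceil\log^2b\rceil$ until the value is at most $b_*$. Name the values $b_1<\dots<b_G=K$, and put $b_0=0$ and $b_{G+1}=K+1$. Index $j$ belongs to *generation* $a$ if $b_a\le j<b_{a+1}$.

Set $N_K=K$. For $j$ in generation $a<G$, set
$$N_j=\Lambda S_{a+1},\qquad\text{where } S_a=\sum_{i\ge b_a}N_i.$$

**Timers.** For each $j<K$ there are $mN_j$ timers of index $j$, with $m$ variables each. Their constraint in mode $i$ is trivial if $i<j$, OR if $i=j$, and AND if $i>j$.

**Fuel.** For each $j\le K$ there are $N_j$ fuel blocks of index $j$. A block in generation $a$ has $m_0$ variables if $a=0$, and three otherwise. Its constraints are as follows.

| Mode $i$ | Constraint |
|---|---|
| $i<b_a$, $i$ even | all false |
| $i<b_a$, $i$ odd | all true |
| $b_a\le i\le j$ | EVEN |
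| $i>j$ | trivial |

The fuel of index $K$ is constrained in every mode and keeps the WMC small.

## 5 Weighted Model Sampling

No such construction can trap WeightME with a fixed number of samples.

**Theorem 5.1.** Let $\phi$ be any satisfiable formula on $n$ variables, and let $\theta^0\in[-B,B]^n$ with $B\ge1$. Run WeightME with $s$ samples and step size $\eta\le1/2$, so that $\theta^{r+1}=\theta^r+\eta(\bar M-\sigma(\theta^r))$. For $R=\lceil\eta^{-3}\rceil$,
$$\frac1R\sum_{r<R}\mathbb E\Big[1-\max_{M\models\phi}P_{\theta^r}(M)\Big]=O\big(Bs^2n^2\eta^{1/5}\big),$$
with an absolute implied constant.

*Proof.* An entropy argument shows that a sample has nearly the distribution $\nu_{\theta^{r+1}}$ given the weights *after* its update. Since the update moves the weights towards the sample, this is only possible if they are nearly binary. Appendix A.2 gives the complete argument. ∎

Take $\eta$ to be a small inverse polynomial in $n,s,B,1/\gamma$. By Markov's inequality, a random one of polynomially many iterates then gives a single model probability at least $1-\gamma$, with confidence $1-\gamma$. The dependence on $s$ cannot be removed.

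**Corollary 5.2.** Fix $B\ge 1$. For every large $s$ there is a satisfiable $k$-CNF on $(\log s)^{O(1)}$ variables on which WeightME with $s$ samples keeps the WMC below $s^{-\Omega(1)}$ for $s^{\Omega(1)}$ steps, with probability $1-o(1)$. This holds for all initial logits in $[-B,B]$ and all step sizes up to one.

*Proof.* Take $\phi_K$ with $K=2\lfloor(\log s)/6\rfloor$, so that $e^{-K}\ge s^{-1/3}$. By Hoeffding's inequality, a coordinate of $\bar M-\mu$ exceeds $s^{-1/3}$ in absolute value with probability at most $2\exp(-2s^{1/3})$. Take a union bound over the coordinates and the first $e^{cK}$ steps, and apply Theorem 4.1. ∎

We draw three conclusions.

1. The exact gradient is unbiased and is an $(\epsilon,\delta)$-approximation for all $\epsilon,\delta$. No strengthening of these guarantees implies polynomial training time.
2. The statement that gradients become tractable during training holds in polynomial time for WeightME, with no assumption on the formula beyond satisfiability. One sample per step is enough.
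3. Additional samples improve each gradient, but in the worst case they increase the number of steps.

## 6 Related work

The loss $L$ is the semantic loss of Xu et al. (2018), and van Krieken et al. (2024) describe its minima. Maene et al. (2024) already caution that the tractable region may be hard to reach, because almost all variables may have to be classified correctly. Their argument concerns fixed weights and gives no bound on training time.

Du et al. (2017) build a smooth function on which randomly initialized gradient descent takes exponential time, while perturbed gradient descent is fast. Exponential lower bounds are also known for softmax policy gradient (Li et al., 2021) and for learning in potential games (Anagnostides et al., 2026). We borrow from this line of work the idea that each stage prepares a longer one. Those constructions choose function values, rewards or payoffs. Ours may only choose clauses of constant width, and every weight is trained.

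A parity on all $n$ variables is the familiar example of an exponentially small gradient. It does not give Theorem 4.1, since its CNF has $2^{n-1}$ clauses and trainable auxiliary variables change the objective. Karalias et al. (2026) show that symmetries of a CNF can trap gradient descent on the expected number of violated clauses. They need a symmetric initialization or architecture, whereas our trajectories create the symmetry themselves.

The closest precedent for Theorem 5.1 is Livnat et al. (2014), from whom we take the insight that sampling noise removes spurious fixed points. They prove convergence of an evolutionary process under weak selection. Their time bound is polynomial in the inverse initial probability of satisfaction, which can be exponential in $n$. Our process is different, and its bound does not involve that quantity. Comparing a step with its time reversal is the standard entropy production method (Seifert, 2012).

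## 7 Limitations

The width in Theorem 4.1 is a large constant depending on $B$. We do not determine the smallest possible width, or whether $n^{1/2-o(1)}$ can be raised to $\Omega(n)$. Both theorems concern plain gradient steps on free logits, so they do not cover Adam or parameters shared through a network. Theorem 5.1 counts weighted model samples, which remain hard to draw, and its exponents are far from practical.

## 8 Conclusion

Exact gradients can keep neurosymbolic training outside its tractable region for exponential time, on constant-width formulas and from a whole box of initializations. Weighted model sampling avoids this on every satisfiable formula. A worst-case analysis of training must therefore use the noise of an estimator as well as its accuracy.

## References

- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
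- Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B., and Singh, A. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- Karalias, N., Peltonen, S., Kostin, N., and Jegelka, S. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- Livnat, A., Papadimitriou, C., Rubinstein, A., Valiant, G., and Wan, A. Satisfiability and evolution. FOCS, 2014.
- Maene, J., Derkinderen, V., and De Raedt, L. On the hardness of probabilistic neurosymbolic learning. ICML, 2024.
- Seifert, U. Stochastic thermodynamics, fluctuation theorems and molecular machines. Reports on Progress in Physics 75, 2012.
- van Krieken, E., Minervini, P., Ponti, E. M., and Vergari, A. On the independence assumption in neurosymbolic learning. ICML, 2024.
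- Xu, J., Zhang, Z., Friedman, T., Liang, Y., and Van den Broeck, G. A semantic loss function for deep learning with symbolic knowledge. ICML, 2018.

## A Proofs

### A.1 Theorem 4.1

**Constants.** Define
$$\beta=\sigma(-B-1),\qquad\kappa=2(1-\beta)^m,\qquad\Theta=3\log m,\qquad D=\Theta+B+2,$$
$$q_0=\sigma(-\Theta-3-D/\beta)^m,\qquad\tau_-=m^3,\qquad\tau_+=\frac{2D}{\beta q_0},$$
$$A_0=\log(1+6\tau_+),\qquad A=A_0+B+1,\qquad\Lambda=\lceil100(A+2)\rceil.$$
For fixed $B$, we have $A=O(m\log m)$, while $\kappa$ decays exponentially in $m$. We can thus fix $m$ so that
$$\begin{gathered}\Theta>B+1,\qquad\tau_-\ge2A_0,\qquad(6m^3D+\tau_-+1)\kappa\le\tfrac12,\\ \tfrac2m+m\kappa\le\tfrac15,\qquad\beta m^2\ge3A+4.\end{gathered}\tag{2}$$
The constants $b_*$, then $m_0$, and $c\le1/2$ are chosen below, independently of $K$. Put $\xi=e^{-K}$ and $T=e^{cK}$, and consider only times up to $T$. For large $K$, we have $\xi T\le e^{-K/2}\le1/4$, and all logits lie in $[-K,K]$ by Lemma 3.2.

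**Size.** Since $b_1\ge\log^2b_*$, a large $b_*$ makes every $b_a$ with $a\ge1$ exceed any given constant. In particular, we can ensure $1+\Lambda b_a\le b_a^2$ and $b_a\le\sqrt{b_{a+1}}$ for $1\le a<G$. From $S_a\le(1+\Lambda b_{a+1})S_{a+1}$ we get
$$S_0\le K(1+\Lambda K)\,b_{G-1}^4=O(K^2\log^8K).$$
There are $O(S_0)$ blocks, each with $O(K)$ clauses of width at most $\max(m,m_0)+1$. Every block constraint is satisfiable, so $\phi_K$ is too.

**Gradients.** Let $Z_i$ be the total probability of the models in mode $i$, and let $p_i=Z_i/\sum_lZ_l$. Each $Z_i$ factorizes over the selector and the blocks, which gives the $O(nK)$ algorithm. For a block with constraints $\psi_0,\dots,\psi_K$, the gradient is
$$\sum_i p_i\,\nabla\log\mathrm{WMC}(\psi_i).\tag{3}$$
Each $\nabla\log\mathrm{WMC}(\psi_i)$ has entries in $[-1,1]$.

A timer variable $x$ has gradient $1-w_x$ under AND. Under OR it has gradient $w_xq/(1-q)$, where $q$ is the probability that all variables of its timer are false. Both are nonnegative. Hence a timer logit never falls more than $\xi T\le1/4$ below an earlier value, and $w_x\ge\beta$ always holds. It follows that $L(\mathrm{OR})\le\kappa$ and that the gradient under OR is at most $\kappa$.

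**Phases.** Let $t_0=0$. For $j<K$, let $t_{j+1}$ be the first time $t\ge t_j$ at which all timer logits of index $j$ are at least $\Theta$. Set $t_{j+1}=\infty$ if there is none, and set $t_{K+1}=\infty$.

*Phase* $j$ consists of the steps starting in $[t_j,t_{j+1})$. Its *opening* consists of those that start before $t_j+\tau_-$. The *window* of a step in phase $j$ is the set of modes $\{j\}$ during the opening, and $\{j,j+1\}\cap[0,K]$ afterwards. The timers of index $j$ are *fresh* if all their logits are at most $B+1$.

We prove that the following invariants hold up to time $T$.

- **(I1)** Fuel logits lie in $[-B-1,B+1]$ in generation 0, and in $[-A,A]$ in the other generations.
- **(I2)** From time $t_{b_a}$ on, each fuel block of generation $a$ has $L(\mathrm{EVEN})\ge1/2$.

Under (I1), every constraint on a three-variable fuel block has loss at most $3(A+1)$. A block of generation 0 has $|2\,\mathrm{WMC}(\mathrm{EVEN})-1|\le(1-2\beta)^{m_0}$, so $L(\mathrm{EVEN})\in[1/2,1]$ for large $m_0$.

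**Lemma A.1.** Suppose the invariants hold at time $t$, and let $j<K$. If the timers of index $j$ are fresh, then $Z_{j+1}/Z_j\le e^{-2K}$. If $t\ge t_{j+1}$, then $Z_{j+1}/Z_j\ge e^{2K}$.

*Proof.* Let $j$ belong to generation $a$. Comparing the two modes gives
$$\log\frac{Z_{j+1}}{Z_j}=\sum_{\text{fuel }j}L(\mathrm{EVEN})-\sum_{\text{timers }j}\big(L(\mathrm{AND})-L(\mathrm{OR})\big)-\sum_{\text{timers }j+1}L(\mathrm{OR})+E.$$
The term $E$ comes from three selector variables and the fuel of later generations. Therefore $|E|\le3K+3(A+1)S_{a+1}\le0.03N_j$.

A fresh timer has $L(\mathrm{AND})\ge m\beta$. By (2), the right side is then at most
$$N_j\big(3(A+1)-\beta m^2+m\kappa+0.03\big)\le-N_j/4.$$
If $t\ge t_{j+1}$, the timer logits of index $j$ are at least $\Theta-1/4$, so $L(\mathrm{AND})\le2/m^2$. By (I2) and (2), the right side is at least
$$N_j\big(1/2-2/m-m\kappa-0.03\big)\ge N_j/4.$$
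Finally, $N_j/4\ge2K$. ∎

Fix a time $t^*\le T$ such that the invariants hold at all earlier times, and stop the run at $t^*$. It suffices to prove that they hold at $t^*$.

**Lemma A.2.** In the stopped run, the modes outside the window have $\sum p_i\le\xi$ at every step. Every phase $j<K$ has duration at most $\tau_+$, and at least $\tau_-$ if it is completed.

*Proof.* Consider any step of a phase $j<K$. At its start, some timer variable $x$ of index $j$ has logit below $\Theta$. This logit was below $\Theta+1$ at all earlier times. Moreover, summing up to and including this step,
$$\sum\eta g_x\le D.\tag{4}$$
Throughout these steps, each mode above $j$ gives $x$ a gradient of at least $\sigma(-\Theta-1)\ge1/(6m^3)$. Hence
$$\sum_{\text{phase }j}\eta\,p_{j+1}\le6m^3D.\tag{5}$$

We show by induction on time that, for every $j$, the timers of index $j$ are fresh at all times before $t_j+\tau_-$. Suppose this holds before time $t$. Lemma A.1 then shows that at each earlier step, $p_i$ decays by a factor $e^{-2K}$ with each mode away from the window. The mass outside the window is therefore at most $\xi$.

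Now let $t<t_j+\tau_-$. Fresh logits are below $\Theta$, so phase $j$ has not ended before $t$. The only mode inside a window that has moved the timers of index $j$ is thus mode $j$, during phase $j-1$ and the opening of phase $j$. By (5) and (2), it has added at most $(6m^3D+\tau_-+1)\kappa\le1/2$ to each logit. Errors and modes outside the windows have added at most $2\xi T\le1/2$. The timers are still fresh, which closes the induction. This proves the claim about windows and the lower bound on durations.

For the upper bound, return to the variable $x$ in (4), and let $x'$ belong to the same timer. Whenever $\theta_{x'}\ge\Theta+1$, its gradient is at most $1/\beta$ times that of $x$ in every mode. By (4), $\theta_{x'}$ stays below $\Theta+3+D/\beta$. Thus $q\ge q_0$, and every mode $i\ge j$ gives $x$ a gradient of at least $\beta q_0$. In phase $j$ we obtain $g_x\ge\beta q_0/2$, and (4) bounds the duration by $\tau_+$. ∎

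**Lemma A.3.** For suitable $b_*,m_0,c$, the invariants hold at time $t^*$.

*Proof.* Fix a fuel block of generation $a\ge1$ and write $b=b_a$. At each step, let $\tilde p$ be $p$ conditioned on the window. By Lemma A.2, the block follows (3) with $\tilde p$ in place of $p$, up to an error of $3\xi$.

We compare it with a reference block that starts at zero, uses the same $\eta$ and $\tilde p$, and has no errors. By symmetry, the reference logits have a common value $z$. Let $d$ be the largest distance between $z$ and a logit of the actual block.

*The reference block.* Consider the opening of an odd phase $i<b$. There $z$ increases, at speed at least $1/2$ while it is negative. If $|z(t_i)|\le A_0$, then $z\ge0$ at the end of the opening, because $\tau_-\ge2A_0$. Even phases behave in the same way with the opposite sign.

We now use induction on the phases. For each time $t\le t_b$, the interval $[t-3\tau_+,t]$ contains a time with $z\ge0$ and a time with $z\le0$. These are supplied by the openings of the two preceding phases, or by time 0. Lemma 3.2 gives $|z(t)|\le A_0$, which continues the induction.

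Since $b-1$ is odd, $z\ge0$ after the opening of phase $b-1$. No later window contains an all-false mode, so $z$ remains nonnegative by (1). From $t_b$ on,
$$z\leftarrow z-\eta\lambda h(z),\qquad 0\le z\le A_0,\tag{6}$$
where $\lambda\in[0,1]$ is the $\tilde p$-mass of the modes that impose EVEN on this block.

*Contraction.* In phases up to $b-2$, the actual and reference logits all follow the same map $\theta\mapsto\theta+\eta(u-\sigma(\theta))$, apart from the errors. This map is nonexpansive. Hence $d\le B+3\xi T\le B+1$, and (I1) holds for the block. On $[-A,A]$ we have $\sigma'\ge c_1:=e^{-A}/4$, so each step gives
$$d_{\rm new}\le(1-c_1\eta)d+3\eta\xi.$$
As $t_{b-1}\ge b-1$, it follows that $d(t_{b-1})\le Be^{-c_1(b-1)}+3\xi T$.

For any constraint on three variables, the Hessian of $\log\mathrm{WMC}$ is $\mathrm{Cov}(M)-\mathrm{diag}(w_i(1-w_i))$. Its entries are at most $1/4$ in absolute value. In phase $b-1$ we therefore have $d_{\rm new}\le(1+\eta)d+3\eta\xi$. This phase lasts at most $\tau_+$, and $\xi T\le e^{-c_1b}$. Thus
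$$d\le C_0e^{-c_1b}\qquad\text{on }[t_{b-1},t_b].\tag{7}$$
The constant $C_0$, like $C_1,C_2,c_2$ below, depends only on $B$ and $m$.

*The plateau.* Put $T_a=b_{a+1}\tau_+$ for $a<G$, and $T_G=T$. All sums in this part run over steps from $t_b$ on. For $a<G$ we have $\lambda=0$ from phase $b_{a+1}$ on, so in both cases $\sum\eta\lambda\le T_a$.

The Hessian of $\log(1-y_1y_2y_3)$ with respect to $\theta$ vanishes at the origin. On $[-A,A]^3$, its operator norm for $\|\cdot\|_\infty$ is therefore at most $C_1\|\theta\|_\infty$. As long as $d\le1/T_a$,
$$d_{\rm new}\le\big(1+C_1\eta\lambda(z+1/T_a)\big)d+3\eta\xi.\tag{8}$$

By (1), $h(z)\ge c_2z^2$ on $[0,A_0]$. A step of (6) with $z>0$ thus decreases $\log z$ by at least $c_2\eta\lambda z$, and it retains at least $3/4$ of $z$. Separating the steps with $z\ge1/T_a$ from the others gives
$$\sum\eta\lambda(z+1/T_a)\le c_2^{-1}\log(2A_0T_a)+2.$$
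The product of the growth factors in (8) is hence at most $T_a^{C_2}$. With (7), this yields $d\le(C_0+3)T_a^{C_2}e^{-c_1b}$. By induction, the condition $d\le1/T_a$ persists provided that
$$(C_0+3)\,T_a^{C_2+1}\le e^{c_1b_a}.\tag{9}$$

For $a<G$ we have $T_a\le\tau_+e^{\sqrt{b_a}}$, so (9) holds when $b_*$ is large. For $a=G$ it holds when $c\le c_1/(2C_2+2)$ and $K$ is large.

Consequently $d\le1/T_a\le1/10$ from $t_{b-1}$ on, which gives (I1). From $t_b$ on, all three logits are at least $-1/10$. Then $y_1y_2y_3\ge-1/20$ and $\mathrm{WMC}(\mathrm{EVEN})\le0.525$, which gives (I2).

*Generation 0.* Under (I1), EVEN gives each variable a gradient of absolute value at most $(1-2\beta)^{m_0-1}$. From phase $b_1$ on, the modes imposing it lie outside the window. Each logit therefore moves by at most
$$b_*\tau_+(1-2\beta)^{m_0-1}+2\xi T,$$
which is at most 1 for large $m_0$. This gives (I1), and hence (I2). ∎

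The invariants thus hold up to time $T$. In every mode, each of the $K$ fuel blocks of index $K$ has a constraint that excludes at least one assignment. By (I1), that assignment has probability at least $\sigma(-A)^3$. The probabilities of the selector models sum to at most one, so
$$\mathrm{WMC}(\phi_K)\le\big(1-\sigma(-A)^3\big)^K.$$
Choosing also $c\le\sigma(-A)^3$ proves the theorem. ∎

### A.2 Theorem 5.1

All implied constants are absolute. We may assume that $\eta sn$ is below a small constant, since otherwise the claim is trivial. Put $\rho=(\eta sn)^3$.

**Smoothing the start.** Add uniform noise from $[-R^{-2},R^{-2}]^n$ to $\theta^0$. While the original and perturbed runs draw the same samples, their coordinates stay within $R^{-2}$, because $z\mapsto z-\eta\sigma(z)$ is nonexpansive. Their sample distributions then differ by $O(nR^{-2})$ in total variation. We can therefore couple all $sR$ samples except with probability $O(sn/R)$, and the quantity in the theorem changes by $O(sn/R)$.

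We work with the perturbed run. Its iterates have bounded densities of bounded support, so their differential entropies $\mathcal H$ are finite.

**One step.** Write a step as $\theta'=\theta+\eta U$, with samples $\mathbf M=(M_1,\dots,M_s)$, where $U=g+X$ and $X=\bar M-\mu$. Let $\Delta$ denote the change over the step, and define
$$v_i=w_i(1-w_i),\qquad C=\mathrm{Cov}_{\nu_\theta}(M),\qquad\Gamma=\sum_{i\ne l}C_{il}^2,\qquad V=\sum_i\log v_i.$$
Given $\theta$, the vector $X$ has mean zero and covariance $C/s$. Also,
$$C_{ii}=v_i+(1-2w_i)g_i-g_i^2,\qquad|C_{ii}-v_i|\le|g_i|.\tag{10}$$
The derivatives of $\log\sum_{M\models\phi}e^{\theta\cdot M}$ of orders one to three are cumulants of binary variables, so their entries are bounded. Together with $|U_i|\le1$, this controls the Taylor remainders below.

The Hessian of $\ell$ is $H=C-\mathrm{diag}(v)$. Hence
$$\mathbb E[\Delta\ell\mid\theta]=\eta\|g\|^2+\frac{\eta^2}2\Big(g^\top Hg+\frac{\Gamma+\sum_iC_{ii}(C_{ii}-v_i)}s\Big)+O(\rho).$$
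Using $\|H\|\le n$, (10) and $2\eta^2|g_i|\le\eta g_i^2+\eta^3$, we obtain
$$\mathbb E[\Delta\ell\mid\theta]\ge\frac\eta2\|g\|^2+\frac{\eta^2}{2s}\Gamma-O(\rho).\tag{11}$$

**Reversing the step.** Define, with a sum over ordered pairs,
$$Y_\theta=\frac1s\sum_{j\ne l}(M_j-\mu(\theta))\cdot(M_l-\mu(\theta)),\qquad Q_\theta(\mathbf M)=(1-\eta Y_\theta)\prod_j\nu_\theta(M_j).$$
We have $|Y_\theta|\le sn$. Under independent sampling from $\nu_\theta$, the variable $Y_\theta$ has mean zero even given $M_1$. So $Q_\theta$ is a probability distribution under which $M_1\sim\nu_\theta$. Let
$$\mathcal D=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf M\mid\theta')\,\big\|\,Q_{\theta'}\big)\ge0.$$

For fixed $\mathbf M$, the map $\theta\mapsto\theta'$ is a diffeomorphism with Jacobian $\prod_i(1-\eta v_i)$. The joint entropy of $(\theta',\mathbf M)$ therefore equals that of $(\theta,\mathbf M)$ plus $\mathbb E\sum_i\log(1-\eta v_i)$. The chain rule for entropy gives
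$$\mathcal D=\Delta\mathcal H+\mathbb E\Big[-\sum_i\log(1-\eta v_i)+\sum_j\log\frac{\nu_\theta(M_j)}{\nu_{\theta'}(M_j)}-\log(1-\eta Y_{\theta'})\Big].$$
Given $\theta$, the three terms in brackets and $\Delta V$ have the following expectations, respectively, up to $O(\rho)$:
$$\begin{aligned}
&\eta\sum_iv_i+\frac{\eta^2}2\sum_iv_i^2,\\
&-\eta\operatorname{tr}C+\frac{\eta^2}2\big(\operatorname{tr}C^2+s\,g^\top Cg\big),\\
&-\eta^2(1-1/s)\operatorname{tr}C^2,\\
&\eta\sum_i(1-2w_i)g_i-\eta^2\sum_iv_i\big(g_i^2+C_{ii}/s\big).
\end{aligned}$$
All but the third are direct Taylor expansions. For the third, use
$$Y_{\theta'}=Y_\theta-2(s-1)X\cdot\Delta\mu+(s-1)\|\Delta\mu\|^2,$$
where $\Delta\mu=\eta CU+O(\eta^2n^2)$ entrywise. Given $\theta$, this yields
$$\begin{aligned}\mathbb E\,Y_{\theta'}&=-2\eta(1-1/s)\operatorname{tr}C^2+O(\rho/\eta),\\ \mathbb E\,Y_{\theta'}^2&=2(1-1/s)\operatorname{tr}C^2+O(\rho/\eta^2).\end{aligned}$$
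Now expand $-\log(1-\eta Y_{\theta'})$ to second order.

Add the four expressions. By (10), the first-order terms sum to $\eta\|g\|^2$. The coefficient of $\eta^2$ is
$$\Big(\frac1s-\frac12\Big)\Gamma+\sum_i(C_{ii}-v_i)\Big(\frac{C_{ii}}s-\frac{C_{ii}+v_i}2\Big)+\frac s2g^\top Cg-\sum_iv_ig_i^2.$$
This is at most $\Gamma/(2s)+\|g\|_1+sn\|g\|^2$. The total is thus at most $2\eta\|g\|^2+\eta^2\Gamma/(2s)+O(\rho)$, and (11) gives
$$\mathcal D\le\Delta\mathcal H-\mathbb E\Delta V+4\,\mathbb E\Delta\ell+O(\rho).\tag{12}$$

**Summing over the run.** Let $\langle\cdot\rangle$ denote the expectation averaged over the $R$ steps. By Lemma 3.2, all logits are $O(B+\log R)$ in absolute value. Hence $|\ell|$, $|V|$ and the final entropy are bounded above by $O(n(B+\log R))$. The initial entropy is at least $-2n\log R$. Telescoping (11) and (12) gives
$$\langle\|g\|^2\rangle=O\big(\eta^2W\big),\qquad\langle\mathcal D\rangle=O\big(\eta^3W\big),\qquad W=B(sn)^3\log(1/\eta).\tag{13}$$

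**The weights become binary.** Fix a coordinate $i$. We have $\mathbb E[M_{1,i}w_i(\theta)]=\mathbb E[\mu_i(\theta)w_i(\theta)]$. By Pinsker's and Jensen's inequalities, the same identity holds at $\theta'$ up to $\sqrt{\mathcal D}$. Subtracting,
$$\mathbb E[M_{1,i}\,\Delta w_i]\le\mathbb E\,\Delta(\mu_iw_i)+\sqrt{\mathcal D}.$$
On the other hand, by (10),
$$\mathbb E[M_{1,i}\,\Delta w_i\mid\theta]=\eta v_i\big(\mu_ig_i+C_{ii}/s\big)+O(\eta^2)\ge\eta\big(v_i^2/s-|g_i|\big)-O(\eta^2).$$
Average over the steps. The term $\Delta(\mu_iw_i)$ telescopes, and (13) gives
$$\langle v_i^2\rangle\le s\Big(\frac{1/R+\sqrt{\langle\mathcal D\rangle}}\eta+\langle|g_i|\rangle+O(\eta)\Big)=O\big(s\sqrt{\eta W}\big).\tag{14}$$

Finally, $1-P_\theta(M)\le\sum_i|M_i-w_i|$, and $\mathbb E_{\nu_\theta}|M_i-w_i|=2v_i+(1-2w_i)g_i$. Therefore
$$1-\max_{M\models\phi}P_\theta(M)\le\sum_i\big(2v_i+|g_i|\big).$$
By (13), (14) and the Cauchy–Schwarz inequality, the average of the right side is
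$$O\big(n\sqrt s\,(\eta W)^{1/4}+\eta\sqrt{nW}\big)=O\big(Bs^2n^2\eta^{1/5}\big).\qquad∎$$
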